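\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Efficient nonparametric estimation of an autoregression coefficient from marginal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
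A first order autoregression with a positive, stable, Lipschitz time-varying coefficient is observed with additive errors, at times so far apart that the serial dependence is lost. The law and the variance of the innovations and the law of the errors are unknown. For innovations with a moment of order greater than two, we prove that the limiting marginal laws determine the coefficient if and only if it is not constant and the innovations are not Gaussian. In that case, under known stability and moment bounds, we estimate the coefficient at a point at the rate $n^{-\beta/(2\beta+1)}$ on weak H\"older classes of known regularity $1<\beta<2$. This is the rate for consecutive observations. If the noise has finite Fisher information, our estimator attains the exact local minimax constant of the problem in which both noise laws are known. For non-Gaussian innovations with all moments and Gaussian errors, the rate persists when the trend, the volatility and the error scale are unknown Lipschitz functions.
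\end{abstract}

\noindent{\bf AMS (2020) Subject Classification:} primary 62G05, 62M10; secondary 62G20, 62E10.

\section{Introduction}

Let
\begin{equation}\label{1.1}
y_k=S(k/N)\,y_{k-1}+\sigma\xi_k\,,\qquad 1\le k\le N,
\end{equation}
where $S:[0,1]\to(0,1)$ is unknown, $y_0$ is fixed, $\sigma>0$, and the $\xi_k$ are i.i.d.\ with a law $P$ of mean $0$ and variance $1$. The aim is to estimate $S(z_0)$ for a given $z_0\in(0,1)$. We take $N=nm$ and record only
\begin{equation}\label{1.2}
Y_j=y_{jm}+w_j\,,\quad 1\le j\le n,\qquad\text{where}\quad m=m_n,\quad m_n/\ln n\to\infty .
\end{equation}
The errors $w_j$ are i.i.d.\ with a law $Q$, possibly degenerate, and are independent of $(\xi_k)$. The \emph{noise triple} $\theta=(\sigma,P,Q)$ is unknown. We write $x_j=j/n$.

Arkoun and Pergamenchtchikov \cite{AP08} treated $n$ consecutive observations without errors, for unknown $P$. With
\begin{equation}\label{1.3}
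\varphi_n=n^{\frac{\beta}{2\beta+1}}\qquad\text{and}\qquad h=n^{-\frac1{2\beta+1}},
\end{equation}
they found the minimax rate $\varphi_n^{-1}$ and, on the weak H\"older classes of \cite{GP}, the exact constant. Their estimator is a local sample autocorrelation.

Under \eqref{1.2} there is no autocorrelation to measure: the correlation of $y_{jm}$ and $y_{(j+1)m}$ is smaller than any power of $1/n$. This is what happens when a fast process with a slowly drifting parameter is recorded at low frequency. The data behave like independent draws from the laws $\nu_{S(x_j),\theta}$, where
\begin{equation}\label{1.4}
\nu_{a,\theta}=\text{law of}\quad \sigma\sum_{i\ge0}a^i\xi_i+w .
\end{equation}
The variance of this law is $\sigma^2/(1-a^2)+\Var w$. It contains two unknown constants and does not determine $a$.

We show that $S$ can nevertheless be recovered, with exactly two exceptions: $S$ is constant, or $P$ is Gaussian. For every other $P$ with a moment of order greater than two, four different laws \eqref{1.4} determine their coefficients, whatever $Q$ is. We also prove a Lipschitz version of this uniqueness. Under moment bounds it implies that a minimum distance estimator has the rate $\varphi_n^{-1}$, $1<\beta<2$, uniformly over the laws $P$ that stay away from the Gaussian one.

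We then find the exact constant. If the noise has finite Fisher information, the local minimax constant for \emph{known} $\theta$ is expressed through the Fisher information of the family \eqref{1.4}. We construct one estimator, not depending on $\theta$, that attains it for each non-Gaussian $P$. So in this setting the ignorance of $\theta$ prevents consistent estimation when $P$ is Gaussian, and asymptotically costs nothing otherwise. Finally, for non-Gaussian innovations with all moments and Gaussian errors, we obtain the rate $\varphi_n^{-1}$ when the trend, the volatility and the error scale also vary in time.

For consecutive observations the model has a large literature; see the survey \cite{Da}. Recursive minimax estimators are given in \cite{MPR}, sequential and adaptive ones in \cite{Ar,AP13,ABP}, irregular innovations are studied in \cite{GJ} and unit roots in \cite{AL}. All these methods use the dependence between neighbouring values. Non-Gaussianity as a source of identification goes back at least to Reiers{\o}l \cite{Re}. In \cite{Go,TFS} it identifies a constant autoregression sampled with a fixed gap, again through the joint law of successive records. The methods of \cite{Mo,Gu} use marginal laws only, but rely on their transient evolution, which is absent in \eqref{1.2}. In \cite{De,Rec} a multivariate system is identified from one equilibrium law under graphical restrictions. We know of no earlier identification or efficiency result for \eqref{1.1}--\eqref{1.2}.

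Some of our tools have known origins. Lemma~\ref{A3} is a local version of Linnik's argument for identically distributed linear forms \cite[Ch.~2]{KLR}. Reaching the Fisher bound with more and more values of the empirical characteristic function is the idea of \cite{FM}. A wide auxiliary window is used in \cite{YSS} to adapt to the error law in regression.

Section 2 contains the statements. Identification is proved in Section 3, the lower bounds in Section 4 and the upper bounds in Section 5. Four auxiliary lemmas are collected in the Appendix.

\section{Main results}

In every noise triple $P$ has mean $0$ and variance $1$. The first two theorems put no restriction on $Q$.

\begin{theorem}\label{T1}
Let $P$ be non-Gaussian with a finite moment of some order greater than $2$, and let $a_1,\dots,a_4\in(0,1)$ be distinct. If
$$
\nu_{a_l,\theta}=\nu_{b_l,\wt\theta}\,,\qquad l=1,\dots,4,
$$
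for some $b_l\in(0,1)$ and some noise triple $\wt\theta$, then $b_l=a_l$ for all $l$.
\end{theorem}

For such $P$, therefore, a continuous nonconstant $S$ is determined by the laws $\nu_{S(x),\theta}$, $0\le x\le1$. The next theorem is the converse. We denote the law of $(Y_1,\dots,Y_n)$ by $\Pb_{S,\theta}$. The following condition is used only for lower bounds.

\medskip
\noindent{\bf (F)} \emph{The variable $\sigma\xi_1+w_1$ has an absolutely continuous density $q$ with $\int \dot q^{\,2}/q<\infty$.}

\medskip
\noindent It holds as soon as $P$ or $Q$ has finite Fisher information, in particular for Gaussian $P$.

\begin{theorem}\label{T2}
Let $S:[0,1]\to(0,1)$ be Lipschitz. If $P$ is Gaussian or $S$ is constant, there are a Lipschitz $\wt S:[0,1]\to(0,1)$ with $\wt S(z_0)\ne S(z_0)$ and a noise triple $\wt\theta$ such that $\nu_{\wt S(x),\wt\theta}=\nu_{S(x),\theta}$ for all $x$. Under {\rm(F)}, moreover,
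$$
\lim_{n\to\infty}\|\Pb_{S,\theta}-\Pb_{\wt S,\wt\theta}\|_{TV}=0,
$$
so that no estimator is consistent at both points.
\end{theorem}

We turn to estimation. Fix $1<\beta<2$, $0<\e\le1/4$, $K\ge1$ and $\kappa\ge3$. Let $\cP$ be the set of laws with mean $0$, variance $1$ and fourth moment at most $\kappa$; no density is required. Put
$$
\Theta=\Big\{(\sigma,P,Q):\ \e\le\sigma\le\e^{-1},\ P\in\cP,\ \int x^2\,Q(\mathrm{d}x)\le\kappa\Big\}.
$$
For $\rho>0$, let $\Theta_\rho\subset\Theta$ consist of the triples for which the Kolmogorov distance between $P$ and $\mathcal N(0,1)$ is at least $\rho$.

Let $\Gamma$ be the set of $K$-Lipschitz functions $S:[0,1]\to[\e,1-\e]$ with $\max S-\min S\ge\e$. A restriction on the sign is needed, because for symmetric $P$ the law \eqref{1.4} is the same for $a$ and $-a$. Following \cite{GP,AP08}, we set
$$
\Omega_h(S)=\int_{-1}^1\big(S(z_0+uh)-S(z_0)\big)\dd u
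$$
and define the \emph{weak H\"older classes}
\begin{align*}
\cU_{\delta,n}&=\{S\in\Gamma:\ |\Omega_h(S)|\le\delta h^\beta\},\\
\cU_{\delta,n}(a)&=\{S\in\cU_{\delta,n}:\ |S(z_0)-a|\le\delta\}.
\end{align*}
The first one contains every differentiable $S\in\Gamma$ with $|\dot S(x)-\dot S(z_0)|\le\delta|x-z_0|^{\beta-1}$. The risk of an estimator $\wt S_n$ is
$$
\cR_n(\wt S_n,S,\theta)=\E_{S,\theta}\,|\wt S_n-S(z_0)|.
$$

Let $\Phi_{a,\theta}$ be the characteristic function of $\nu_{a,\theta}$. Since the variances are bounded, we can fix $t_0\in(0,1]$ such that $|\Phi_{a,\theta}|\ge1/2$ on $[0,t_0]$ for all $a\in[\e,1-\e]$ and $\theta\in\Theta$. We write $\|\cdot\|_1$ for the norm of $L^1[0,t_0]$. For a half-width $H$ define the windows
$$
W_i=\{j:\ z_0+(2i-1)H<x_j\le z_0+(2i+1)H\},\qquad i\in\cI,
$$
where $\cI$ is the set of integers for which this interval lies in $[0,1]$. Let $\av{g}_i$ be the mean of $g(Y_j)$ over $j\in W_i$, and $\wh\Phi_i(t)=\av{e^{\ii t\,\cdot}}_i$. For $b\in[\e,1-\e]^{\cI}$ and $\wt\theta\in\Theta$ put
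$$
d_i(b,\wt\theta)=\big\|\,|\wh\Phi_i|-|\Phi_{b_i,\wt\theta}|\,\big\|_1 .
$$
For each $l\in\cI$ we minimize, to within $1/n$, the criterion
\begin{equation}\label{2.1}
d_l(b,\wt\theta)+\frac1{|\cI|}\sum_{i\in\cI}d_i(b,\wt\theta)
\end{equation}
and denote by $\wh a_l(H)$ the coordinate $b_l$ of the minimizer. For measurability we take the first such minimizer in a countable dense set of candidates.

\begin{theorem}\label{T3}
For all $\delta>0$ and $\rho>0$ the estimator $\wh S_n=\wh a_0(h)$ satisfies
$$
\limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}}\ \sup_{\theta\in\Theta_\rho}\ \varphi_n\,\cR_n(\wh S_n,S,\theta)<\infty .
$$
\end{theorem}

The sharp bounds involve the quantity
\begin{equation}\label{2.2}
I(a,\theta)=\sup_g\Big\{2\,\frac{\partial}{\partial a}\int g\dd\nu_{a,\theta}-\Var_{\nu_{a,\theta}}(g)\Big\},
\end{equation}
where $g$ runs over the real trigonometric polynomials with rational frequencies. We shall see that $0<I(a,\theta)\le\infty$, and that under (F) it is the finite Fisher information of the family $a\mapsto\nu_{a,\theta}$. Below $\eta\sim\mathcal N(0,1/2)$.

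\begin{theorem}\label{T4}
Let $\theta\in\Theta$ satisfy {\rm(F)}. For all $a\in(\e,1-\e)$ and $\delta>0$,
$$
\liminf_{n\to\infty}\ \inf_{\wt S_n}\ \sup_{S\in\cU_{\delta,n}(a)}\varphi_n\,\cR_n(\wt S_n,S,\theta)\ \ge\ \frac{\E|\eta|}{\sqrt{I(a,\theta)}}\,.
$$
The infimum includes the estimators that use the knowledge of $\theta$.
\end{theorem}

To attain this bound we use wide windows, $H=n^{-1/5}$, and write $\wh a_i=\wh a_i(H)$. Enumerate the positive rationals as $t_1,t_2,\dots$ with $t_k\le k$. Put $L=[\ln n]$ and let $\mathbf g(y)$ be the column vector $(\cos t_ky,\ \sin t_ky)_{k\le L}$. Let $\hat l$ be the first index $l\in\cI$ with
$H\ln n\le|\wh a_l-\wh a_0|\le2H\ln n$. Set
$$
\wh D=\frac{\av{\mathbf g}_{\hat l}-\av{\mathbf g}_0}{\wh a_{\hat l}-\wh a_0}\,,\qquad
\wh V=\av{\mathbf g\mathbf g^\top}_0-\av{\mathbf g}_0\av{\mathbf g}_0^\top+\frac{\mathrm{Id}}{L}\,,\qquad
\wh\lambda=\frac{\wh V^{-1}\wh D}{\wh D^\top\wh V^{-1}\wh D}\,,
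$$
with $\wh\lambda=0$ if $\hat l$ does not exist or $\wh D=0$. Let $\av{\cdot}_*$ be the mean over the narrow window $W_*=\{j: z_0-h<x_j\le z_0+h\}$. The estimator $S_n^*$ is the projection on $[0,1]$ of
\begin{equation}\label{2.3}
\wh a_0+\wh\lambda^\top\big(\av{\mathbf g}_*-\av{\mathbf g}_0\big).
\end{equation}
It uses $\beta$, $\e$ and $\kappa$, and nothing else about $S$ or $\theta$.

\begin{theorem}\label{T5}
Let $\theta\in\Theta$ with $P$ non-Gaussian. For all $a\in(\e,1-\e)$,
$$
\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}(a)}\varphi_n\,\cR_n(S_n^*,S,\theta)\ \le\ \frac{\E|\eta|}{\sqrt{I(a,\theta)}}\,.
$$
\end{theorem}

By Theorems \ref{T4} and \ref{T5}, $S_n^*$ is asymptotically efficient at every $\theta\in\Theta$ that satisfies (F) and has non-Gaussian $P$.

The last result concerns a model in which the marginal means and variances say nothing about $S$:
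\begin{equation}\label{2.4}
y_k=S(k/N)y_{k-1}+\sigma(k/N)\xi_k,\qquad Y_j=y_{jm}+\mu(x_j)+\varsigma(x_j)w_j .
\end{equation}
Here $m$ is as in \eqref{1.2} and $Q=\mathcal N(0,1)$. The functions $\sigma,\mu,\varsigma$ are unknown and $K$-Lipschitz, with $\e\le\sigma\le\e^{-1}$ and $0\le\varsigma\le\e^{-1}$.

\begin{theorem}\label{T6}
In the model \eqref{2.4} there is an estimator $\check S_n$ such that, for every $\delta>0$ and every non-Gaussian $P\in\cP$ with all moments finite,
$$
\limsup_{n\to\infty}\ \sup_{S\in\cU_{\delta,n}}\ \sup_{\sigma,\mu,\varsigma}\ \varphi_n\,\E\,|\check S_n-S(z_0)|<\infty .
$$
\end{theorem}

\begin{remark}
For consecutive observations, the constant of {\rm\cite{AP08}} has $\tau=1-a^2$ in place of $1/I(a,\theta)$. If there are no errors and {\rm(F)} holds, the Cram\'er--Rao inequality for the statistic $Y^2$ gives
$$
\frac1{I(a,\theta)}\le\frac{\kappa-1}{4a^2}\,\tau^2 .
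$$
For $a$ close to $1$, the constant for $n$ widely spaced observations is thus the smaller of the two.
\end{remark}

\begin{remark}
The bound in Theorem \ref{T3} comes from a compactness argument, and we do not determine how it grows as $\rho\to0$. We also make no claim about the cost of computing the minimum in \eqref{2.1}.
\end{remark}

\section{Identification}

For $0<c\le1$ let $D_cf(t)=f(ct)$. By a \emph{dilation series} we mean an operator $A=\sum_i\alpha_iD_{c_i}$ with real $\alpha_i$ and $\sum_i|\alpha_i|c_i<\infty$. It acts on functions that are $O(t)$ on $[0,t_0]$. Its \emph{symbol} $\wh A(z)=\sum_i\alpha_ic_i^z$ is analytic for $\operatorname{Re}z>1$. The series $U_a=\sum_{i\ge0}D_{a^i}$ is the inverse of $1-D_a$ and has the symbol $1/(1-a^z)$.

\subsection{Proof of Theorem \ref{T1}}

We use only the equality of the moduli of the characteristic functions on an interval $[0,t_0]$ where they do not vanish. Put
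$$
\psi(t)=-2\ln|\E e^{\ii t\sigma\xi_1}|,\qquad \psi_Q(t)=-2\ln|\E e^{\ii tw_1}| .
$$
Then
$$
\Psi_l:=-2\ln|\Phi_{a_l,\theta}|=U_{a_l}\psi+\psi_Q .
$$
Define $\wt\Psi_l$ in the same way from $(b_l,\wt\theta)$. For three distinct indices $i,j,k\in\{1,\dots,4\}$ set
\begin{equation}\label{3.1}
T_b(\Psi)=\sum_{\rm cyc}(1-D_{b_i})(D_{b_j}-D_{b_k})\Psi_i\,,
\end{equation}
the sum being over the cyclic permutations of $(i,j,k)$. We have
$$
\sum_{\rm cyc}(1-D_{b_i})(D_{b_j}-D_{b_k})=0\qquad\text{and}\qquad\sum_{\rm cyc}(D_{b_j}-D_{b_k})=0 .
$$
By the first identity $\psi_Q$ cancels in \eqref{3.1} for every $b$. The second one then gives
\begin{equation}\label{3.2}
T_a(\Psi)=0\qquad\text{and}\qquad T_b(\wt\Psi)=0 .
\end{equation}
Moreover, $T_b(\Psi)=A_b\psi$ for a dilation series $A_b$. With $v_z(a)=(1+a^z)/(1-a^z)$, its symbol is
\begin{equation}\label{3.3}
\wh A_b(z)=\frac{(1-b_i^z)(1-b_j^z)(1-b_k^z)}4\,\sum_{\rm cyc}v_z(a_i)\big(v_z(b_j)-v_z(b_k)\big).
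\end{equation}
For real $z>1$ the last sum vanishes exactly when the three points $(v_z(a_l),v_z(b_l))$, $l=i,j,k$, lie on a line.

Now assume that $\Psi=\wt\Psi$. Since $\psi(t)=\sigma^2t^2+o(t^2)$, comparison of the terms of order $t^2$ in the differences $\Psi_i-\Psi_j$ yields
\begin{equation}\label{3.4}
v_2(b_l)=c\,v_2(a_l)+d,\qquad l=1,\dots,4,
\end{equation}
with $c=\sigma^2/\wt\sigma^2>0$ and some $d$. By \eqref{3.2}, $A_b\psi=0$. Lemma \ref{A3} provides a number $z_*>2$, depending only on $P$, such that $\wh A_b(z_*)=0$ for every choice of $i,j,k$. The numbers $v_{z_*}(a_l)$ are distinct, so for some $c',d'$
\begin{equation}\label{3.5}
v_{z_*}(b_l)=c'\,v_{z_*}(a_l)+d',\qquad l=1,\dots,4 .
\end{equation}
For $a=e^{-p}$ we have $v_z(a)=\coth(zp/2)$. Hence $v_{z_*}=F(v_2)$, where $F$ is the function of Lemma \ref{A4} with $r=z_*/2$. By \eqref{3.4} and \eqref{3.5}, the equation $F(cv+d)=c'F(v)+d'$ has four solutions. Lemma \ref{A4}(a) gives $c=1$ and $d=0$, that is, $b=a$. \qed

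\subsection{Stability}

\begin{proposition}\label{P1}
There is $C=C(\e,\kappa,\rho)$ with the following property. Let $\theta\in\Theta_\rho$, $\wt\theta\in\Theta$ and $a,b\in[\e,1-\e]^4$, with $|a_i-a_j|\ge\e/32$ for $i\ne j$. Then
$$
|a-b|\le C\sum_{l=1}^4\big\|\,|\Phi_{a_l,\theta}|-|\Phi_{b_l,\wt\theta}|\,\big\|_1 .
$$
\end{proposition}

\begin{proof}
The moduli are at least $1/2$. If the assertion fails, there are therefore admissible sequences $(a^s,\theta^s)$ and $(b^s,\wt\theta^s)$ with $b^s\ne a^s$ and
\begin{equation}\label{3.6}
\sum_l\|\Psi_l^s-\wt\Psi_l^s\|_1=o(|b^s-a^s|).
\end{equation}
The set $\Theta$ is compact for weak convergence. Along a subsequence all the parameters converge, to $(a,\theta)$ and $(b,\wt\theta)$ say, and $(b^s-a^s)/|b^s-a^s|$ tends to a unit vector $e$. The limit $P$ is not Gaussian, since weak convergence to $\mathcal N(0,1)$ implies convergence in the Kolmogorov distance. In the limit $\Psi=\wt\Psi$, so $b=a$ by the preceding proof.

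Fix $i,j,k$. The norm of $D_c$ on $L^1[0,t_0]$ is at most $1/c$. Thus \eqref{3.2} and \eqref{3.6} give
$$
\|T_{b^s}(\Psi^s)-T_{a^s}(\Psi^s)\|_1=\|T_{b^s}(\Psi^s-\wt\Psi^s)\|_1=o(|b^s-a^s|).
$$
On the left we may replace $\Psi_l^s$ by $U_{a_l^s}\psi^s$. These functions converge uniformly and have uniformly bounded second derivatives, so they converge in $C^1[0,t_0]$. By Taylor's formula in $b$, the derivative of $A_b\psi$ at $b=a$ in the direction $e$ is zero. We denote this derivative by $\partial_e$.

For a smooth positive function $c(b)$,
$$
\partial_e\,f(c(b)t)=(\partial_e\ln c)\ t\,\frac{\mathrm d}{\mathrm dt}f(c(a)t).
$$
Hence $\partial_eA_b\psi=t\,\frac{\mathrm d}{\mathrm dt}(B\psi)$, where $B$ is a dilation series with the symbol $z^{-1}\partial_e\wh A_b(z)$. As $B\psi(0)=0$, we get $B\psi=0$. By Lemma \ref{A3}, $\partial_e\wh A_b(z)=0$ for $z=2$ and $z=z_*$.

The cyclic sum in \eqref{3.3} vanishes at $b=a$. So for these two values of $z$ the numbers $e_l\,\dot v_z(a_l)$ depend affinely on $v_z(a_l)$, $l=1,\dots,4$; the dot denotes the derivative in $a$. With $u_l=v_2(a_l)$ this reads
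$$
e_l\,\dot v_2(a_l)=c\,u_l+d,\qquad (c\,u_l+d)\,F'(u_l)=c'F(u_l)+d'
$$
for some real $c,d,c',d'$. Lemma \ref{A4}(b) gives $c=d=0$. Then $e=0$, a contradiction.
\end{proof}

\section{Lower bounds}

\subsection{Proof of Theorem \ref{T2}}

If $P$ is Gaussian, take $0<c<1$, keep $P$ and $Q$, and put
$$
\wt S=\sqrt{1-c(1-S^2)}\,,\qquad\wt\sigma^2=c\,\sigma^2 .
$$
Then $\wt S>S$, and the variance $\sigma^2/(1-S^2)$ of the Gaussian series in \eqref{1.4} is unchanged. If $S\equiv a$, take $\wt S\equiv a^2$, keep $Q$, and let $\wt\sigma\wt\xi$ have the law of $\sigma(\xi_1+a\xi_2)$. Grouping the terms of \eqref{1.4} in pairs shows that $\nu_{a^2,\wt\theta}=\nu_{a,\theta}$.

In both cases $\wt\theta$ satisfies (F) if $\theta$ does. By Lemma \ref{A1}, with suitable $\e$ and $K$, the laws $\Pb_{S,\theta}$ and $\Pb_{\wt S,\wt\theta}$ are then within $o(1)$ in total variation of the same product measure. \qed

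\subsection{Proof of Theorem \ref{T4}}

We first check that $a\mapsto\nu_{a,\theta}$ is differentiable in quadratic mean. Let $X$ be the variable in \eqref{1.4} and $Z_a=\sigma\sum_{i\ge1}a^i\xi_i$. Given $(\xi_i)_{i\ge1}$, the density of $X$ is $q(\cdot-Z_a)$. By (F) the function $f=\sqrt q$ has a derivative in $L^2$, so
$$
\|f(\cdot-\Delta)-f+\Delta\dot f\|^2_{L^2}=\Delta^2\omega(\Delta),
$$
where $\omega$ is bounded and tends to $0$ at $0$. Also $a\mapsto Z_a$ is differentiable in mean square. Taking $\Delta=Z_{a+u}-Z_a$, we see that the joint law of $X$ and $(\xi_i)_{i\ge1}$ is differentiable in quadratic mean. This property passes to the law of any statistic \cite{LY}, in particular to $\nu_{a,\theta}$.

Let $\ell_a$ be the score. For bounded $g$ the derivative in \eqref{2.2} equals $\int g\,\ell_a\dd\nu_{a,\theta}$. The trigonometric polynomials with rational frequencies are dense in $L^2(\nu_{a,\theta})$, so $I(a,\theta)=\int\ell_a^2\dd\nu_{a,\theta}$.

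Since $K\ge1$ and $\e\le1/4$, there is $S_0\in\Gamma$ equal to $a$ near $z_0$. Let $V_n$ be the continuous function equal to $1$ on $[-1,1]$, equal to $0$ for $|x|\ge1+1/\ln n$, and linear in between. Put
$$
S_u(x)=S_0(x)+\frac u{\varphi_n}\,V_n\Big(\frac{x-z_0}h\Big),\qquad|u|\le u^* .
$$
For large $n$ we have $\Omega_h(S_u)=0$, and the slope of the perturbation is at most $u^*h^{\beta-1}\ln n\to0$. So $S_u\in\cU_{\delta,n}(a)$ for all $|u|\le u^*$ and large $n$.

By Lemma \ref{A1} we may replace $\Pb_{S_u,\theta}$ by $\bigotimes_j\nu_{S_u(x_j),\theta}$, with an error $o(1)$ in total variation, uniformly in $u$. There are $O(\varphi_n^2/\ln n)$ points $x_j$ on the sloping parts of the perturbation. For each of them the squared Hellinger distance from $\nu_{S_u(x_j),\theta}$ to $\nu_{a,\theta}$ is $O(\varphi_n^{-2})$. These factors may therefore be replaced by $\nu_{a,\theta}$, with another error $o(1)$.

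What remains is an i.i.d.\ sample of size $2\varphi_n^2(1+o(1))$ from $\nu_{a+u/\varphi_n,\theta}$, together with independent variables whose law is free of $u$. This experiment is locally asymptotically normal with information $2I(a,\theta)$. Apply the H\'ajek--Le Cam local minimax theorem \cite[Theorems 7.2 and 8.11]{vdV} to the loss $|x|\wedge B$, which is bounded and so unaffected by the replacements above. For any sequence of estimators,
$$
\lim_{u^*\to\infty}\liminf_{n\to\infty}\sup_{|u|\le u^*}\E_{S_u,\theta}\big(\varphi_n|\wt S_n-S_u(z_0)|\wedge B\big)\ge\E\Big(\frac{|\eta|}{\sqrt{I(a,\theta)}}\wedge B\Big).
$$
It remains to let $B\to\infty$. \qed

\section{Upper bounds}

\subsection{Proof of Theorem \ref{T3}}

Let $S\in\Gamma$, $\theta\in\Theta_\rho$, and let $H$ be $h$ or $n^{-1/5}$. Denote by $\bar a_i$ the mean of $S(x_j)$ over $W_i$, and put
$$
e_i=\big\|\,|\wh\Phi_i|-|\Phi_{\bar a_i,\theta}|\,\big\|_1,\qquad\bar e=\frac1{|\cI|}\sum_{i\in\cI}e_i .
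$$
We claim that, for large $n$ and every $l\in\cI$,
\begin{equation}\label{5.1}
|\wh a_l(H)-\bar a_l|\le C\,(e_l+\bar e+1/n).
\end{equation}

Let $(b,\wt\theta)$ be the chosen minimizer of \eqref{2.1}. Put $\Delta_i=\|\,|\Phi_{\bar a_i,\theta}|-|\Phi_{b_i,\wt\theta}|\,\|_1$, and let $\bar\Delta$ be the mean of the $\Delta_i$. The pair $((\bar a_i),\theta)$ is a candidate, so
$$
\Delta_l+\bar\Delta\le2(e_l+\bar e)+1/n .
$$
We have $|\bar a_{i+1}-\bar a_i|\le4KH$ and, for large $n$, $\max\bar a_i-\min\bar a_i\ge\e/2$. Between the minimum and the maximum choose four intervals of length $\e/16$ separated by gaps of length $\e/16$. Each of them contains $\bar a_i$ for at least $c|\cI|$ indices $i$, with $c=c(\e,K)>0$. Hence each contains some $\bar a_i$ with $\Delta_i\le\bar\Delta/c$. At least three of the intervals are at distance at least $\e/32$ from $\bar a_l$. Proposition \ref{P1}, applied to $l$ and the three corresponding indices, proves \eqref{5.1}.

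Next, take the independent variables $X_j$ of Lemma \ref{A1}. Replacing $Y_j$ by $X_j$ changes $\wh\Phi_i(t)$ by $O(1/n)$ in mean. The resulting average has variance at most $1/|W_i|$. By Lemma \ref{A2} its expectation is $\Phi_{\bar a_i,\theta}(t)+O(H^2)$. Therefore
\begin{equation}\label{5.2}
\E\,e_i\le C\big((nH)^{-1/2}+H^2\big).
\end{equation}
For $H=h$ the right side is $O(\varphi_n^{-1})$, because $nh=\varphi_n^2$ and $h^2\le h^\beta=\varphi_n^{-1}$. Finally, since $S$ is Lipschitz,
\begin{equation}\label{5.3}
\frac1{|W_*|}\sum_{j\in W_*}S(x_j)=S(z_0)+\frac12\,\Omega_h(S)+O(1/n).
\end{equation}
For $H=h$ the left side is $\bar a_0$. The theorem follows from \eqref{5.1}--\eqref{5.3}. \qed

\subsection{Proof of Theorem \ref{T5}}

We fix $\theta$, which belongs to some $\Theta_\rho$, and write $M_g(a)=\int g\dd\nu_{a,\theta}$. Let $D(a)=\dot M_{\mathbf g}(a)$, and let $V(a)$ be the covariance matrix of $\mathbf g$ under $\nu_{a,\theta}$ plus $\mathrm{Id}/L$. Put
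$$
I_L(a)=D^\top V^{-1}D=\max_{c\in\mathbb R^{2L}}\big\{2c^\top D-c^\top Vc\big\}.
$$
The functions $I_L$ are continuous, and they increase to $I(\cdot,\theta)$ as $L\to\infty$. Differentiation under the expectation gives
$$
\frac{\partial}{\partial a}\Phi_{a,\theta}(t)=-\frac{\sigma^2a\,t^2}{(1-a^2)^2}+o(t^2),\qquad t\to0 .
$$
So for each $a$ some $I_L(a)$ is positive. By monotonicity and compactness, $I_L\ge c_0>0$ on $[\e,1-\e]$ for all large $L$.

Let $S\in\Gamma$ and $a_0=S(z_0)$. From now on $D$ and $V$ are taken at $a_0$. Define the nonrandom quantities
$$
\lambda=V^{-1}D/I_L(a_0),\qquad\ell=\lambda^\top\mathbf g .
$$
They satisfy
\begin{equation}\label{5.4}
\dot M_\ell(a_0)=1,\qquad\Var_{\nu_{a_0,\theta}}(\ell)\le\lambda^\top V\lambda=1/I_L(a_0).
\end{equation}
We write $\wt O(x)$ for a quantity bounded by $Cx(\ln n)^C$, with $C$ independent of $S$ and $n$. The coordinates of $\mathbf g$ and $\mathbf g\mathbf g^\top$ and their first two derivatives are $\wt O(1)$. Since $\|V^{-1}\|\le L$, the same is true of $\lambda$, and of $\ell$ and its first two derivatives.

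Let $\mathcal E$ be the event that the following inequalities hold for each window $W\in\{W_i\}_{i\in\cI}\cup\{W_*\}$ and each coordinate $f$ of $\mathbf g$ or $\mathbf g\mathbf g^\top$:
$$
\frac1{|W|}\sum_{j\in W}|Y_j-X_j|\le H^2,\qquad
\Big|\sum_{j\in W}\big(f(X_j)-\E f(X_j)\big)\Big|\le|W|^{1/2}\ln n,
$$
$$
\Big\|\sum_{j\in W}\big(e^{\ii tX_j}-\E e^{\ii tX_j}\big)\Big\|_1\le|W|^{1/2}\ln n .
$$
By Lemma \ref{A1} and Chebyshev's inequality, the first one fails for some window with probability $O(H^{-1}n^{-2}H^{-4})=O(1/n)$. By the bounded differences inequality each of the others fails with probability $O(e^{-c\ln^2n})$. Thus $\Pb(\mathcal E^c)=O(1/n)$. The loss is at most $1$, so $\mathcal E^c$ can be neglected.

Note that $(nH)^{-1/2}=H^2$. On $\mathcal E$, Lemma \ref{A2} and \eqref{5.1} give, for all $i\in\cI$ and all such $f$,
\begin{equation}\label{5.5}
\av f_i=M_f(\bar a_i)+\wt O(H^2),\qquad\wh a_i=\bar a_i+\wt O(H^2).
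\end{equation}
In particular the sequence $\wh a_i$ has steps $O(H)$ and a range of length at least $\e/4$, so $\hat l$ exists for large $n$. Both $\bar a_0$ and $\bar a_{\hat l}$ equal $a_0+\wt O(H)$, and they differ by at least $H$. Hence \eqref{5.5} and Lemma \ref{A2} yield
$$
\wh D=D+\wt O(H),\qquad\wh V=V+\wt O(H).
$$
Since $\|\wh V^{-1}\|\le L$ and $I_L\ge c_0$, it follows that $\wh\lambda=\lambda+\wt O(H)$. Moreover $\av{\mathbf g}_*-\av{\mathbf g}_0=\wt O(H)$, because $h\le H$ and $\varphi_n^{-1}\le H$. So on $\mathcal E$ the expression \eqref{2.3} equals
$$
\bar a_0+\av\ell_*-\av\ell_0+\wt O(H^2).
$$

We expand $M_\ell$ at $a_0$ and use \eqref{5.3}--\eqref{5.5}:
\begin{align*}
\av\ell_0&=M_\ell(a_0)+(\bar a_0-a_0)+\wt O(H^2),\\
\av\ell_*&=M_\ell(a_0)+\tfrac12\,\Omega_h(S)+\zeta_n+\wt O(H^2),
\end{align*}
where
$$
\zeta_n=\frac1{|W_*|}\sum_{j\in W_*}\big(\ell(X_j)-\E\,\ell(X_j)\big).
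$$
The unknown constant $M_\ell(a_0)$ and the bias $\bar a_0-a_0$ of the wide window both cancel. On $\mathcal E$ we obtain
\begin{equation}\label{5.6}
|S_n^*-S(z_0)|\le\tfrac12|\Omega_h(S)|+|\zeta_n|+\wt O(H^2).
\end{equation}
The last term is $o(\varphi_n^{-1})$, as $H^2=n^{-2/5}$ and $\beta<2$.

By \eqref{5.4} and Lemma \ref{A2}, $\varphi_n^2\Var\zeta_n\le1/(2I_L(a_0))+o(1)$. If a sum of independent centred variables has terms bounded by $\gamma$, its Wasserstein distance to the centred normal law with the same variance is at most $C\gamma$ \cite[Ch.~4]{CGS}. For $\zeta_n$ we have $\gamma=\wt O(\varphi_n^{-2})$. Together with \eqref{5.6} this gives, uniformly in $S\in\cU_{\delta,n}$,
$$
\varphi_n\,\cR_n(S_n^*,S,\theta)\le\frac\delta2+\frac{\E|\eta|}{\sqrt{I_L(S(z_0))}}+o(1).
$$
Bound $I_L$ from below by the continuous function $I_{L_0}$ with $L_0$ fixed. Then let $n\to\infty$, $\delta\to0$ and $L_0\to\infty$, in this order. \qed

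\subsection{Proof of Theorem \ref{T6}}

The marginal law now depends on $P$ and on a local parameter $(a,\sigma,\mu,\varsigma)$. The modulus of its characteristic function is free of $\mu$. We define $\check S_n$ as $\wh a_0(h)$, except that \eqref{2.1} is minimized over one law $\wt P\in\cP$ and over separate values $(b_i,\wt\sigma_i,\wt\varsigma_i)$ for each window, in their allowed ranges. We decrease $t_0$ so that all candidate moduli are at least $1/2$.

We need the analogue of Proposition \ref{P1}, for the fixed law $P$ and two windows with $|a_1-a_2|\ge\e/32$. Put $\psi(t)=-2\ln|\E e^{\ii t\xi_1/\e}|$. Then
$$
\Psi_l(t)=D_{\e\sigma_l}U_{a_l}\psi(t)+\varsigma_l^2t^2,\qquad l=1,2 .
$$
For $b=(b_1,b_2,s)\in(0,1)^3$ we replace \eqref{3.1} by
$$
T_b(\Psi)=(4D_{1/2}-1)\big[D_{1-s}(1-D_{b_1})\Psi_1-D_s(1-D_{b_2})\Psi_2\big].
$$
The first factor removes the multiples of $t^2$. So $T_b(\Psi)$ vanishes at the true point $b^\circ=(a_1,a_2,\sigma_1/(\sigma_1+\sigma_2))$, and likewise $T_b(\wt\Psi)$ vanishes at the corresponding point of any candidate. Again $T_b(\Psi)=A_b\psi$, now with
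$$
\wh A_b(z)=\e^z(2^{2-z}-1)\Big[\big((1-s)\sigma_1\big)^z\,\frac{1-b_1^z}{1-a_1^z}-(s\sigma_2)^z\,\frac{1-b_2^z}{1-a_2^z}\Big].
$$

The function $\psi$ is infinitely differentiable. Up to sign, its derivatives at $0$ are the cumulants of $(\xi_1-\xi_2)/\e$, which is not Gaussian by Cram\'er's theorem. By the theorem of Marcinkiewicz \cite{Ma}, a non-Gaussian law with all moments has infinitely many nonzero cumulants. Let $\mathcal Z$ be the set of their orders exceeding $2$. If a dilation series annihilates $\psi$, differentiation at $0$ shows that its symbol vanishes on $\mathcal Z$.

Suppose that $\wh A_b=0$ on $\mathcal Z$. Letting $z\to\infty$ gives $(1-s)\sigma_1=s\sigma_2$, and then
$$
(1-b_1^z)(1-a_2^z)=(1-b_2^z)(1-a_1^z),\qquad z\in\mathcal Z .
$$
The behaviour at infinity gives $\max(b_1,a_2)=\max(b_2,a_1)$. After cancelling the common factor, the two minima are equal as well. Since $a_1\ne a_2$, we conclude that $b=b^\circ$.

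Suppose next that the derivative of $\wh A_b$ at $b^\circ$ in a direction $e$ vanishes on $\mathcal Z$. Then
$$
\frac{e_3}{s(1-s)}+\frac{e_1a_1^{z-1}}{1-a_1^z}-\frac{e_2a_2^{z-1}}{1-a_2^z}=0,\qquad z\in\mathcal Z .
$$
The three terms have different orders as $z\to\infty$, so $e=0$.

These two facts take the place of Theorem \ref{T1} and Lemma \ref{A4}(b) in the compactness argument for Proposition \ref{P1}. That argument now gives $|a_1-b_1|\le C\sum_{l=1}^2\|\Psi_l-\wt\Psi_l\|_1$, with $C$ depending on $P$. Then \eqref{5.1} follows as before, with $\bar a_i$ in the definition of $e_i$ replaced by the mean over $W_i$ of the whole local parameter. Lemmas \ref{A1} and \ref{A2} cover the model \eqref{2.4}, so \eqref{5.2} holds too. With \eqref{5.3} this proves the theorem. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

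\begin{lemma}\label{A1}
Let $S$ be $K$-Lipschitz with values in $[\e,1-\e]$, and let $\sigma\le\e^{-1}$. On an extended probability space there are independent variables $X_j$ with laws $\nu_{S(x_j),\theta}$ such that
\begin{equation}\label{A.1}
\big(\E(Y_j-X_j)^2\big)^{1/2}\le C\big(N^{-1}+(1-\e)^m\big)=o(1/n),
\end{equation}
where $C=C(\e,K,y_0)$. The same holds in the model \eqref{2.4}, with all the parameters frozen at $x_j$. In the model \eqref{1.1}--\eqref{1.2} under {\rm(F)}, the total variation distance between the laws of $(Y_j)_{j\le n}$ and $(X_j)_{j\le n}$ tends to $0$, uniformly in $S$.
\end{lemma}

\begin{proof}
Put $\xi_{j,i}=\xi_{jm-i}$ for $0\le i<m$, and let $\xi_{j,i}$, $i\ge m$, be new independent variables with law $P$. Define $X_j$ by substituting $\sigma\sum_{i\ge0}S(x_j)^i\xi_{j,i}$ for $y_{jm}$ in $Y_j$, with $\sigma=\sigma(x_j)$ in \eqref{2.4}. The $X_j$ are independent.

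Iterate the recursion $m$ times. For $i<m$, the coefficient of $\xi_{jm-i}$ in $y_{jm}$ differs from $\sigma S(x_j)^i$ by at most $Ci^2(1-\e)^i/N$. The remaining terms have mean square norm at most $C(1-\e)^m$, since $\sup_k\E y_k^2\le C$. This gives \eqref{A.1}.

For the last assertion compare the vectors
$$
(Y_1,\dots,Y_j,X_{j+1},\dots,X_n)\quad\text{and}\quad(Y_1,\dots,Y_{j-1},X_j,\dots,X_n).
$$
Condition on all the noise variables except $\xi_{jm}$ and $w_j$. Then $Y_j-X_j$ and all the coordinates but the $j$-th are fixed. The two $j$-th coordinates have as densities two shifts of $q$ that differ by $Y_j-X_j$. So the total variation distance is at most $\E|Y_j-X_j|\int|\dot q|$, and $\int|\dot q|<\infty$ by (F). It remains to sum over $j$.
\end{proof}

\begin{lemma}\label{A2}
Let $g$ be bounded and twice continuously differentiable, with $|\dot g|+|\ddot g|\le R$. For $\theta\in\Theta$ the function $M_g(a)=\int g\dd\nu_{a,\theta}$ satisfies $|\dot M_g|+|\ddot M_g|\le CR$ on $[\e,1-\e]$. If $S\in\Gamma$, $W$ is a window of half-width $H$, and $\bar a$ is the mean of $S(x_j)$ over $W$, then
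$$
\Big|\frac1{|W|}\sum_{j\in W}\E\,g(X_j)-M_g(\bar a)\Big|\le CRH^2 .
$$
In the model \eqref{2.4} the same holds with $(a,\sigma,\mu,\varsigma)$ in place of $a$.
\end{lemma}

\begin{proof}
The first two derivatives in $a$ of the variable \eqref{1.4} are dominated by $C\sum_i(1+i^2)(1-\e)^i|\xi_i|$, which is square integrable. For \eqref{2.4} we add $1+|w|$ to this bound. So we may differentiate twice under the expectation. In the Taylor expansion of $M_g$ at $\bar a$ the linear terms sum to zero, and the remainders are $O(RH^2)$.
\end{proof}

\begin{lemma}\label{A3}
Let $P$ be non-Gaussian with a finite moment of some order greater than $2$, and let $\psi(t)=-2\ln|\E e^{\ii t\sigma\xi_1}|$ be finite on $[0,t_0]$. There is $z_*>2$, depending only on $P$, such that every dilation series $A$ with $A\psi=0$ on $[0,t_0]$ satisfies
$$
\wh A(2)=\wh A(z_*)=0 .
$$
\end{lemma}

\begin{proof}
The variable $\zeta=\sigma(\xi_1-\xi_2)$ has the characteristic function $e^{-\psi}$. By Cram\'er's theorem it is not Gaussian. Let $\zeta_0\sim\mathcal N(0,2\sigma^2)$. A normal law is determined by its moments, so there is a largest $k\ge1$ such that $\E\zeta^{2j}=\E\zeta_0^{2j}$ for all $j\le k$. Put $p=2k+2$ and
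$$
z_*=\sup\{r\le p:\ \E|\zeta|^r<\infty\}.
$$
Then $z_*\ge2k$ and $z_*>2$. We write $\cM f(z)=\int_0^{t_0}f(t)\,t^{-z-1}\dd t$.

The Taylor remainder
$$
\chi(x)=(-1)^{k+1}\Big(\cos x-\sum_{j=0}^k\frac{(-1)^jx^{2j}}{(2j)!}\Big)
$$
lies between two positive multiples of $\min(x^{2k},x^p)$. Hence $G(t)=\E\chi(t\zeta)$ is nonnegative, $G(t)=O(t^r)$ for every $r<z_*$, and $z_*$ is the abscissa of convergence of $\cM G$. By Landau's theorem on Laplace transforms of nonnegative functions \cite[Ch.~II, Theorem 5b]{Wi}, the real point $z_*$ is a singularity of $\cM G$.

Put $R(t)=\psi(t)-\sigma^2t^2$. The moments of $\zeta$ and $\zeta_0$ agree up to the order $2k$, so
$$
G(t)-\E\chi(t\zeta_0)=(-1)^{k+1}e^{-\sigma^2t^2}\big(e^{-R(t)}-1\big).
$$
It follows first that $R(t)=O(t^r)$ for every $r<z_*$, and then that
$$
G(t)=(-1)^kR(t)+\frac{\E\zeta_0^p}{p!}\,t^p+O(t^{z_*+1}).
$$
Thus, for $\operatorname{Re}z<z_*$,
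\begin{equation}\label{A.2}
\cM G(z)=(-1)^k\cM R(z)+\frac{\E\zeta_0^p}{p!}\,\frac{t_0^{\,p-z}}{p-z}+\Lambda(z),
\end{equation}
where $\Lambda$ is analytic for $\operatorname{Re}z<z_*+1$.

Now let $A=\sum_i\alpha_iD_{c_i}$ and $A\psi=0$. Dividing by $t^2$ and letting $t\to0$ gives $\wh A(2)=0$. Hence $AR=0$. Applying $\cM$ and changing variables, we get for $1<\operatorname{Re}z<2$
$$
\wh A(z)\,\cM R(z)=\sum_i\alpha_i\int_{t_0}^{t_0/c_i}R(c_it)\,t^{-z-1}\dd t .
$$
Since $|R(c_it)|\le Cc_it$, the right side is analytic for $\operatorname{Re}z>1$.

Suppose that $\wh A(z_*)\ne0$. Then $\cM R$ extends analytically to a neighbourhood of $z_*$. As $z_*$ is a singularity of $\cM G$, formula \eqref{A.2} forces $z_*=p$ and
$$
\lim_{z\uparrow p}\,(p-z)\,\cM G(z)=\E\zeta_0^p/p!\,.
$$
On the other hand $G(t)/t^p\to\E\zeta^p/p!$ as $t\to0$, by dominated convergence if this moment is finite and by Fatou's lemma if it is not. So the same limit equals $\E\zeta^p/p!$. Then $\E\zeta^p=\E\zeta_0^p$, contrary to the choice of $k$.
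\end{proof}

\begin{lemma}\label{A4}
Let $r>1$ and define $F$ on $(1,\infty)$ by $F(\coth p)=\coth(rp)$, $p>0$.
\begin{itemize}
\item[\rm(a)] If $c>0$ and $F(cv+d)=c'F(v)+d'$ at four distinct points, then $c=1$ and $d=0$.
\item[\rm(b)] If $(cv+d)F'(v)=c'F(v)+d'$ at four distinct points, then $c=d=0$.
\end{itemize}
\end{lemma}

\begin{proof}
With $v=\coth p$ we have
$$
F'(v)=\frac{r\sinh^2p}{\sinh^2(rp)}=r\,\frac{F^2(v)-1}{v^2-1}\,.
$$
Put $k(v)=rF(v)-v$. Since $\sinh(rp)>r\sinh p$, we have $k'=rF'-1<0$. The limits of $k$ at $1$ and at $\infty$ are $r-1$ and $0$, so $0<k<r-1$. Logarithmic differentiation gives $F''/F'=2k/(v^2-1)>0$. Let
$$
J=\frac{F'}{F''}=\frac{v^2-1}{2k}\,.
$$
From $(v^2-1)k'=k^2+2kv-(r^2-1)$ we find
$$
J'=\frac{r^2-1}{2k^2}-\frac12\,.
$$
Therefore $J$ is positive, strictly increasing and strictly convex.

(a) As $F$ is increasing, $c'>0$. Passing to the inverse affine maps if necessary, we may assume that $c\ge1$. By Rolle's theorem, $cF'(cv+d)/F'(v)=c'$ at three points. The logarithmic derivative of this ratio then vanishes at two points $v_1<v_2$, which means that $J(cv+d)=cJ(v)$ there. Since $J$ is positive and increasing, $cv+d\ge v$ at $v_1$ and $v_2$. If $(c,d)\ne(1,0)$, this inequality is strict on $(v_1,v_2)$. On that interval $J(cv+d)-cJ(v)$ has the positive derivative $c\,(J'(cv+d)-J'(v))$, so it cannot vanish at both ends.

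(b) By Rolle's theorem, $(c-c')F'+(cv+d)F''$ has three zeros. So does $(c-c')J(v)+cv+d$. Strict convexity of $J$ forces $c=c'$, and then $c=d=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} Andrews, D.W.K. and Li, M. (2025). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. \emph{Quantitative Economics} {\bf 16}, 823--858.

\bibitem{Ar} Arkoun, O. (2010). Sequential adaptive estimators in nonparametric autoregressive models. arXiv:1004.5199.

\bibitem{ABP} Arkoun, O., Brua, J.-Y. and Pergamenshchikov, S. (2021). Adaptive efficient robust sequential analysis for autoregressive big data models. arXiv:2104.08018.

\bibitem{AP08} Arkoun, O. and Pergamenchtchikov, S. (2008). Nonparametric estimation for an autoregressive model. arXiv:0806.3012.

\bibitem{AP13} Arkoun, O. and Pergamenchtchikov, S. (2013). Sequential robust efficient estimation for nonparametric autoregressive models. arXiv:1304.4848.

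\bibitem{CGS} Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

\bibitem{Da} Dahlhaus, R. (2011). Locally stationary processes. arXiv:1109.4174.

\bibitem{De} Dettling, P., Homs, R., Am\'endola, C., Drton, M. and Hansen, N.R. (2023). Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.} {\bf 44}, 1799--1821.

\bibitem{FM} Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. B} {\bf 43}, 20--27.

\bibitem{GP} Galtchouk, L. and Pergamenshchikov, S. (2006). Asymptotically efficient estimates for nonparametric regression models. \emph{Statist. Probab. Lett.} {\bf 76}, 852--860.

\bibitem{Go} Gong, M., Zhang, K., Sch\"olkopf, B., Tao, D. and Geiger, P. (2015). Discovering temporal causal relations from subsampled data. \emph{Proc. 32nd International Conference on Machine Learning}.

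\bibitem{GJ} Gruber, H. and Jirak, M. (2022). Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.

\bibitem{Gu} Guan, V. et al. (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. Preprint.

\bibitem{KLR} Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem{LY} Le Cam, L. and Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} {\bf 16}, 483--520.

\bibitem{Ma} Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} {\bf 44}, 612--618.

\bibitem{Mo} Moffitt, R. (1993). Identification and estimation of dynamic models with a time series of repeated cross-sections. \emph{J. Econometrics} {\bf 59}, 99--123.

\bibitem{MPR} Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying autoregressive processes. \emph{Ann. Statist.} {\bf 33}, 2610--2654.

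\bibitem{Rec} Recke, C.O. et al. (2026). Identifiability in graphical discrete Lyapunov models. Preprint.

\bibitem{Re} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} {\bf 18}, 375--389.

\bibitem{TFS} Tank, A., Fox, E.B. and Shojaie, A. (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika} {\bf 106}, 433--452.

\bibitem{vdV} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{Wi} Widder, D.V. (1941). \emph{The Laplace Transform}. Princeton University Press.

\bibitem{YSS} Young, E.H., Shah, R.D. and Samworth, R.J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

\end{thebibliography}

\end{document}
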